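# EXISTENCE OF THE ONE-STAGE MAXIMUM LIKELIHOOD ESTIMATOR FOR COPULAS WITH LOG-CONCAVE MARGINALS

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum likelihood estimator of a univariate log-concave density always exists. We ask whether this remains true when two log-concave marginals and a copula parameter are fitted jointly. For the Gaussian, t, Clayton, Gumbel, Frank and Joe families, with the parameter in a compact interval, we prove that the likelihood is unbounded exactly when one observation is extreme in both coordinates, at a corner where the copula density is unbounded. For Gumbel data, the probability of this event tends to Kendall's tau. When the likelihood is bounded, its maximizers converge at rate $n^{-2/5}$ up to logarithms. The extremes still affect inference: in the Gaussian family, the two-sided likelihood ratio test of independence at nominal level 5% has limiting level about 42%. Deleting the copula factor of the at most four extreme observations gives an estimator that always exists, has the same rate, and restores the chi-square limit in this test. For the five families other than t, an interior true parameter, and marginals satisfying a curvature condition, it is also semiparametrically efficient, with no tuning parameter.

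## 1 Introduction

### 1.1 Motivation

A log-concave density on the line can be estimated without choosing a bandwidth. Its maximum likelihood estimator (MLE) exists and is unique [Dümbgen and Rufibach, 2009], and it converges at rate $n^{-2/5}$ [Doss and Wellner, 2016]. Boonpatcharanon [2019] proposed joining log-concave marginals by a parametric copula. In two dimensions the model is

$$p_{\theta,f}(x)=c_\theta\big(F_1(x_1),F_2(x_2)\big)f_1(x_1)f_2(x_2).\tag{1.1}$$

That thesis fits the marginals first and $\theta$ second, following Joe [2005]. Its Section 3.3.2 also defines the one-stage estimator, which maximizes over all the parameters together, but sets it aside as slow to compute. We ask whether this estimator exists and how it behaves. We have found no earlier treatment of the question.

The answer depends on the extreme observations. A log-concave density can be cut off just below the sample minimum, so the value of $F_j$ there can be made arbitrarily small at no cost in marginal likelihood. If one observation is smallest in both coordinates, it can be moved into a corner of the unit square, where $c_\theta$ may be unbounded. We prove that this is the only way the likelihood can be unbounded.

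Unbounded likelihoods are familiar in parametric models with an unknown endpoint, and so is the remedy of deleting an extreme observation; see Smith [1985]. The probability that one observation is extreme in several coordinates was studied by Dombry et al. [2018], and we use their limit theorem.

There is also a statistical reason to maximize jointly. The two-stage estimator based on ranks is efficient only in special cases [Genest and Werker, 2002]. Chen et al. [2006] obtain efficiency by joint maximization over a sieve, whose dimension must be chosen. Shape constraints have replaced such choices in location models [Laha, 2021] and single-index models [Kuchibhotla et al., 2023]. Under a curvature condition on the marginals, we obtain efficiency without a sieve for five copula families, four of which have unbounded densities.

### 1.2 Probability of an unbounded likelihood

We treat the six families used in the thesis. The t copula has fixed degrees of freedom, and $\theta$ lies in a compact interval $\Theta$ inside the range in Table 1.1. A corner of $[0,1]^2$ is *singular* if $c_\theta$ is unbounded near it for some $\theta\in\Theta$.

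Table 1.1: Singular corners and the limiting probability of an unbounded likelihood

| Family | Range | Singular corners | Limit at $\theta_0$ |
|---|---|---|---|
| Frank | $\mathbb R$ | none | $0$ |
| Gaussian | $(-1,1)$ | $(0,0),(1,1)$ if $\max\Theta>0$; $(0,1),(1,0)$ if $\min\Theta<0$ | $0$ |
| Gumbel | $(1,\infty)$ | $(0,0),(1,1)$ | $1-1/\theta_0$ |
| Joe | $(1,\infty)$ | $(1,1)$ | $1-1/\theta_0$ |
| Clayton | $(0,\infty)$ | $(0,0)$ | Kendall's tau of the Galambos copula with parameter $\theta_0$ |
| t | $(-1,1)$ | all four | $\liminf>0$ |

### 1.3 Outline

Sections 2 and 3 collect properties of log-concave densities and of the copulas. Section 4 defines the estimators and proves the results on existence, rate of convergence, testing and efficiency. Section 5 lists what remains open. The Appendix contains a maximal inequality.

## 2 Log-concave density estimation

Let $\mathcal F$ be the class of upper semicontinuous log-concave densities on $\mathbb R$. For $f\in\mathcal F$ with distribution function $F$, write

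$$\varphi=\log f,\qquad w(u)=u(1-u),\qquad T=\log\frac{F}{1-F},\qquad T'=\frac{f}{w(F)}.$$

**Lemma 2.1.** *On $\{0<F<1\}$ the following hold.*

1. *$\log F$ and $\log(1-F)$ are concave.*
2. *$F\le f/\|f\|_\infty$ to the left of a mode, and $1-F\le f/\|f\|_\infty$ to the right of a mode. In particular, $T'\ge\|f\|_\infty$.*
3. *$|\varphi'|\le T'$ and $|T''|\le2T'^2$ almost everywhere.*

*Proof.* The function $J=f\circ F^{-1}$ is positive and concave, since $J'=\varphi'\circ F^{-1}$. Hence $J(u)/u$ is nonincreasing and $J(u)/(1-u)$ is nondecreasing. This gives parts 1 and 2, and also $-J/(1-u)\le J'\le J/u$. Part 3 follows from $T''/T'=\varphi'-(1-2F)T'$. □

For $n\ge2$, the univariate MLE is supported on the range of the data, and its logarithm is linear between consecutive observations [Dümbgen and Rufibach, 2009, Theorem 2.1].

## 3 Dependence modeling with copulas

We work in the coordinates $y_j=\log\{u_j/(1-u_j)\}$, and put

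$$L(\theta,y)=\log c_\theta(u),\qquad |y|=\max(|y_1|,|y_2|).$$

Subscripts $\theta,1,2$ on $L$ denote partial derivatives in $\theta,y_1,y_2$. The pair $Y=(Y_1,Y_2)$ has standard logistic marginals and copula $C_{\theta_0}$. Throughout, $K$ is a finite constant that may change from line to line.

**Lemma 3.1.** *All six families satisfy the following, uniformly in $\theta\in\Theta$.*

- **(C1)** $c_\theta(u)\max\{w(u_1),w(u_2)\}\le K$.
- **(C2)** $|L_\theta|+|L_1|+|L_2|\le K(1+|y|)$.
- **(C3)** *$C_\theta(\frac12,\frac12)$ has a continuous positive derivative in $\theta$.*
- **(C4)** *The singular corners are those of Table 1.1, and $c_\theta\le K$ in the quarter of the square at any other corner. Each $c_\theta$ extends continuously to the closed square minus the singular corners. The extension is jointly continuous in $(\theta,u)$, except for the Gaussian family with $0\in\Theta$.*

*The five families other than t also satisfy the following, where $\theta_0\ge0$ is assumed in (C6).*

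- **(C5)** *Every partial derivative of $L$ grows at most polynomially in $y$.*
- **(C6)** *At $\theta_0$ we have $0\le L_{12}\le K$, the function $E[L_{11}\mid Y_1]$ is bounded, and*
$$\limsup_{|y_1|\to\infty}E[L_{11}+L_{12}\mid Y_1=y_1]\le0.$$

The proof is in Section 4.2.5. Under (C1) and (C5), we may differentiate $\int c_\theta\,du_2=1$ under the integral sign. This gives

$$E[L_1\mid Y_1]=0,\qquad E[L_1^2\mid Y_1]=-E[L_{11}\mid Y_1].\tag{3.1}$$

## 4 Main theorems and proofs

### 4.1 Definition of the estimators

Let $X_1,\dots,X_n$ be independent with density $p_0=p_{\theta_0,f_0}$, where $\theta_0\in\Theta$ and $f_0\in\mathcal F^2$. Almost surely there are no ties.

Observation $i$ is *extreme in coordinate $j$* if $X_{ij}$ is the smallest or largest value of that coordinate. Let $\mathcal E$ be the set of observations extreme in some coordinate, so that $|\mathcal E|\le4$. An observation *occupies the corner* $(0,0)$ if it is smallest in both coordinates, and similarly for the other corners. Let $S_n$ be the event that a singular corner is occupied.

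The log-likelihood and the *trimmed* log-likelihood are

$$\ell_n(\theta,f)=\sum_{i=1}^n\log p_{\theta,f}(X_i),$$

$$\ell_n^\circ(\theta,f)=\sum_{i\notin\mathcal E}\log p_{\theta,f}(X_i)+\sum_{i\in\mathcal E}\log\{f_1(X_{i1})f_2(X_{i2})\}.$$

Both are maximized over $\Theta\times\mathcal F^2$, and both are set to $-\infty$ if some $f_j(X_{ij})=0$. Otherwise $F_j(X_{ij})$ can equal $0$ only at the sample minimum and $1$ only at the maximum. There we use the boundary values from (C4). No value at a singular corner will be needed.

For a candidate $f$, write $T(x)=(T_1(x_1),T_2(x_2))$ and $y_i=T(X_i)$, and define $T_0$ in the same way from $f_0$. Let $h(p,q)=\|\sqrt p-\sqrt q\|_2$. We write $P_0$ for the true law, $\mathbb P_n$ for the empirical law, and $\|\cdot\|$ for the norm of $L^2(P_0)$. Probabilities are outer probabilities where necessary.

### 4.2 Main theoretical results

#### 4.2.1 Existence

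**Theorem 4.1.** *Take any of the six families, and a sample of size $n\ge3$ without ties.*

1. *On $S_n$, $\sup\ell_n=\infty$.*
2. *Off $S_n$, $\sup\ell_n<\infty$. The supremum is attained, except possibly for the Gaussian family with $0\in\Theta$.*
3. *$\ell_n^\circ$ always attains a finite maximum.*
4. *As $n\to\infty$, $P(S_n)$ behaves as in Table 1.1.*

The proof needs a bound on each factor of the likelihood. Let $\gamma$ be the smallest gap between two data values in the same coordinate. For $f$ positive at the data, put

$$\Delta=\max_{i,j}\log\frac{\|f_j\|_\infty}{f_j(X_{ij})},\qquad\Lambda=\frac{2(1+\Delta)}{\gamma}.$$

**Lemma 4.2.** *We have $\|f_j\|_\infty\le\Lambda$, and the following hold.*

(a) *If $i\notin\mathcal E$, then $p_{\theta,f}(X_i)\le K\Lambda^2e^{-|y_i|}$.*

(b) *If $i$ is not extreme in the coordinate other than $j$, then $p_{\theta,f}(X_i)\le K\Lambda f_j(X_{ij})$.*

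(c) *Let $M_n=\ell_n^\circ$, or let $M_n=\ell_n$ and suppose $S_n$ fails. Each of the $n$ factors of $e^{M_n}$ is at most $K\Lambda^2$, and*

$$M_n\le\sum_{i\notin\mathcal E}\log p_{\theta,f}(X_i)+|\mathcal E|\log(K\Lambda^2)-\Delta\le n\log(K\Lambda^2)-\Delta.\tag{4.1}$$

*Proof of Lemma 4.2.* Let $x'$ be a data value in coordinate $j$, and suppose $f_j(x)>0$. Since $\varphi_j(x')\ge\varphi_j(x)-\Delta$, concavity shows that the mass of $f_j$ between $x$ and $x'$ is at least

$$|x-x'|f_j(x)\int_0^1e^{-s\Delta}ds\ge\frac{|x-x'|f_j(x)}{1+\Delta}.$$

Taking $x$ to be a mode and $|x-x'|\ge\gamma/2$ gives $\|f_j\|_\infty\le\Lambda$. Taking $x$ and $x'$ to be neighbouring data values gives

$$\frac{f_j}{F_j}\le\frac\Lambda2\ \text{ at all data but the minimum},\qquad\frac{f_j}{1-F_j}\le\frac\Lambda2\ \text{ at all data but the maximum}.\tag{4.2}$$

Thus $f_j/w(F_j)\le\Lambda$ at every non-extreme value. Parts (a) and (b) follow from (C1) and $w(u_j)\le e^{-|y_j|}$.

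Now suppose $i$ occupies a nonsingular corner. Put $d_j=1-F_j(X_{ij})$ if $X_{ij}$ is the minimum, and $d_j=F_j(X_{ij})$ if it is the maximum. Then $c_\theta d_1d_2\le K$ at this observation. If both $d_j\ge\frac12$, this is (C4). If some $d_j<\frac12$, it follows from $d_j\le2w(F_j)$ and (C1). By (4.2), for either $j$,

$$p_{\theta,f}(X_i)\le K\Lambda f_j(X_{ij})/d_j\le K\Lambda^2.\tag{4.3}$$

So all factors are at most $K\Lambda^2$. It remains to find a factor with $i\in\mathcal E$ that is at most $K\Lambda^2e^{-\Delta}$, and we may assume $\Delta\ge1$.

By concavity, $\Delta$ is attained at an extreme value $X_{ij}$, where $f_j(X_{ij})\le\Lambda e^{-\Delta}$. This settles the case of $\ell_n^\circ$, and the case covered by (b). In the remaining case, say $X_{ij}$ is the sample minimum. It minimizes $f_j$ over the data and is not a mode, so it lies to the left of a mode. Lemma 2.1 gives $d_j\ge1-e^{-\Delta}\ge\frac12$, and the first inequality in (4.3) completes the proof. □

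*Proof of Theorem 4.1.* For part 1, suppose $X_i$ occupies the singular corner $(0,0)$; the other corners are treated by reflection. Fix $\theta$ for which $c_\theta$ is unbounded there. Let $f_j$ be uniform on $[X_{ij}-\varepsilon_j,\max_kX_{kj}+1]$.

As $(\varepsilon_1,\varepsilon_2)$ ranges over $(0,1]^2$, the image of $X_i$ covers all points of the open square near the corner. The images of the other observations stay in a compact subset of the open square, and the heights of the $f_j$ stay bounded below. Hence $\ell_n$ is unbounded.

For parts 2 and 3, the right side of (4.1) is bounded above and tends to $-\infty$ as $\Delta\to\infty$. So the supremum is finite, and $\Delta$ and $\Lambda$ are bounded along a maximizing sequence. Each factor of the likelihood is then bounded above, and therefore also below.

It follows that each $\|f_j\|_\infty$ is bounded below. For $\ell_n$, apply Lemma 4.2(b) to an observation that is not extreme in the other coordinate, which exists since $n\ge3$. For $\ell_n^\circ$, use a factor with $i\in\mathcal E$.

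The densities $f_j$ are therefore uniformly bounded above, and uniformly bounded below on the range of the data. By concavity they have a common exponential envelope. Along a subsequence, $\theta$ converges and each $f_j$ converges in $L^1$ to a member of $\mathcal F$. By concavity again, the limit is at least the pointwise upper limit of the sequence.

The limit is positive at all the data. So observations outside $\mathcal E$ are mapped into the open square, and off $S_n$ no observation is mapped to a singular corner. By (C4), the limit is a maximizer in the stated cases.

For part 4 we use Dombry et al. [2018, Theorems 1 and 4, Proposition 1]. If a bivariate law is attracted to a max-stable law, the probability that one observation is largest in both coordinates tends to Kendall's tau of the attractor. This limit is zero exactly when the attractor has independent components.

Apply this at each singular corner, using the standard attractors [Joe, 2014]. The upper corners of the Gumbel and Joe copulas are attracted to the Gumbel copula with parameter $\theta_0$, whose tau is $1-1/\theta_0$. The lower Clayton corner is attracted to the Galambos copula. The Gaussian corners and the lower Gumbel corner are attracted to independence, and the t corners are not. □

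#### 4.2.2 Rate of convergence

**Theorem 4.3.** *Take any of the six families and any $f_0\in\mathcal F^2$. There is a constant $a$ such that the following holds with probability tending to one. Let $M_n=\ell_n^\circ$, or let $M_n=\ell_n$ if $S_n$ fails. Every $(\theta,f)$ with $M_n(\theta,f)\ge M_n(\theta_0,f_0)-1$ satisfies*

$$h(p_{\theta,f},p_0)+|\theta-\theta_0|\le n^{-2/5}\log^an,\tag{4.4}$$

$$\Delta+\sum_{i\notin\mathcal E}|y_i|\,\mathbb 1\{|y_i|>\log^3n\}\le n^{1/5}\log^an.\tag{4.5}$$

The model has no finite envelope when $c_\theta$ is unbounded. We therefore truncate each candidate, and then average it with the truth as in van de Geer [2000].

*Proof of Theorem 4.3.* Let $\mathcal X=\{|T_0|\le2\log n\}$. By Lemma 2.1 and (C2), this rectangle has sides of length $O(\log n)$, and on it $|\log p_0|$ and $|\log f_{0j}|$ are at most $K\log^2n$. With probability tending to one, it contains the sample and $\gamma\ge n^{-3}$. On this event, (4.1) forces $\Delta\le n^2$ and $\Lambda\le n^6$ for large $n$.

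Write $p=p_{\theta,f}$, $h=h(p,p_0)$, $B=\log^3n$ and $N=\log^4n$. Let $\tilde T_j$ be $T_j$ clipped to $[-B-1,B+1]$. Define $r=p$ off $\mathcal X$, and on $\mathcal X$ put

$$\log r=L(\theta,\tilde T)+\sum_{j=1}^2\Big\{\max(\varphi_j,-N)-N\big(|\tilde T_j|-B\big)^+\Big\}.$$

Then $r\ge p$ on $\{|T|\le B\}$, whose complement has $p$-mass at most $4e^{-B}$. By (C1), $r\le p+Kn^{12}e^{B-N}$ on $\mathcal X$. Hence $\|r-p\|_1\le1/n$ for large $n$.

Put $m=\log\{(r+p_0)/(2p_0)\}$, so that $m\ge-\log2$, and let $\bar h=h((r+p_0)/2,p_0)$. We use three elementary facts:

- $h(r,p_0)/4\le\bar h\le h(r,p_0)$;
- $\log x\le2(\sqrt x-1)$;
- $|\log x|\le2\sqrt2\,|\sqrt x-1|$ for $x\ge\frac12$.

Together with $P_0(\mathcal X^c)\le4n^{-2}$, they give

$$P_0(m\mathbb 1_{\mathcal X})\le-h^2/K+K/n,\qquad\|m\mathbb 1_{\mathcal X}\|^2\le K(h^2+1/n).$$

On $\mathcal X$, $m$ is a fixed function of $x$, $\theta$ and the six functions

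$$\max(\varphi_j,-N),\qquad\max(\log F_j,-N),\qquad\max(\log(1-F_j),-N).$$

By (C2), its size and its Lipschitz constant in the arguments other than $x$ are at most a power of $\log n$. Lemma A.1(i) therefore gives, uniformly and for some constant $a'$,

$$\sum_{i=1}^nm(X_i)\le-nh^2/K+\big(n^{1/2}h^{3/4}+n^{1/5}\big)\log^{a'}n.\tag{4.6}$$

Take $i\notin\mathcal E$. If $|y_i|\le B$, then $p(X_i)\le r(X_i)$, and so $\log(p/p_0)(X_i)\le2m(X_i)$. If $|y_i|>B$, Lemma 4.2(a) gives

$$\log(p/p_0)(X_i)\le K\log^2n-|y_i|\le2m(X_i)-|y_i|/2.$$

Inserting these bounds in (4.1) yields

$$-1\le M_n(\theta,f)-M_n(\theta_0,f_0)\le2\sum_{i=1}^nm(X_i)-\frac12\sum_{i\notin\mathcal E}|y_i|\mathbb 1\{|y_i|>B\}-\Delta+K\log^2n.$$

With (4.6), this proves (4.5) and the bound on $h$.

Finally, compare the two joint distribution functions at the medians of $f_0$. Copulas are 1-Lipschitz in each argument, so $|C_\theta(\frac12,\frac12)-C_{\theta_0}(\frac12,\frac12)|\le3h$. Now use (C3). □

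From here on, $A_n\lesssim B_n$ means that $A_n\le n^{o(1)}B_n$ with probability tending to one, uniformly over the candidates under discussion. Put

$$\delta=n^{-3/5},\qquad I_j=\{\delta\le F_{0j}\le1-\delta\},\qquad\mathcal R=I_1\times I_2.$$

**Lemma 4.4.** *For the candidates in Theorem 4.3,*

$$|T_j-T_{0j}|\lesssim n^{-2/5}w(F_{0j})^{-1/2}\lesssim n^{-1/10}\quad\text{on }\{w(F_{0j})\ge\delta/100\},\tag{4.7}$$

$$\|(T_j-T_{0j})\mathbb 1_{I_j}\|\lesssim n^{-2/5},\qquad\sum_{i\notin\mathcal E,\ X_i\notin\mathcal R}(1+|y_i|)^2\lesssim n^{2/5}.\tag{4.8}$$

*With probability tending to one, the sample extremes of coordinate $j$ lie outside $I_j$.*

*Proof.* Both $|\sqrt{F_j}-\sqrt{F_{0j}}|$ and $|\sqrt{1-F_j}-\sqrt{1-F_{0j}}|$ are at most $h(p_{\theta,f},p_0)$. This gives (4.7), and integration gives the first bound in (4.8). There are $\lesssim n\delta=n^{2/5}$ observations outside $\mathcal R$, so the second bound follows from (4.5). The last assertion holds because $n\delta\to\infty$. □

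#### 4.2.3 Testing independence

At independence $P(S_n)\le4/n$, so the likelihood is almost always bounded. Nevertheless, each of the four extreme observations contributes to the limit law.

**Theorem 4.5.** *Take the Gaussian family, let $\theta_0=0$ be interior to $\Theta$, and let $f_0\in\mathcal F^2$ be arbitrary. Let $\zeta_0,\dots,\zeta_4$ be independent $N(0,1)$ variables, with positive and negative parts $\zeta_k^\pm$. Then*

$$2\Big\{\sup_{\theta,f}\ell_n(\theta,f)-\max_f\ell_n(0,f)\Big\}\xrightarrow{d}\max\Big\{\sum_{k=0}^4(\zeta_k^+)^2,\ \sum_{k=0}^4(\zeta_k^-)^2\Big\}.\tag{4.9}$$

*If $(\tilde\theta,\tilde f)$ maximizes $\ell_n$ to within $o_p(1)$ off $S_n$, then*

$$\sqrt n\,\tilde\theta\xrightarrow{d}\zeta_0\,\mathbb 1\Big\{\zeta_0\sum_{k=0}^4\zeta_k|\zeta_k|>0\Big\}.\tag{4.10}$$

*With $\ell_n^\circ$ in place of $\ell_n$, the limit in (4.9) is $\chi_1^2$.*

Let $G_k$ be the $\chi_k^2$ distribution function, with $G_0=1$. Conditioning on the signs shows that the limit in (4.9) has distribution function $2^{-5}\sum_{k=0}^5\binom5kG_kG_{5-k}$. At the usual critical value $3.841$ this equals $0.581$, so the nominal 5% test has limiting level $0.419$. The limit in (4.10) has an atom at zero, of mass

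$$\frac1{16}\sum_{k=0}^3\binom4kP(\chi_{k+1}^2<\chi_{4-k}^2)\approx0.378,$$

where the two chi-square variables are independent.

*Proof of Theorem 4.5.* Let $\hat f$ be the pair of marginal MLEs and $\ell^0=\ell_n(0,\hat f)$. We work off $S_n$ and consider candidates with $\ell_n\ge\ell^0-1$. Theorem 4.3 applies to all of them.

Put $z_j=\Phi^{-1}(F_j)$ and $Z_j=\Phi^{-1}(F_{0j})$, and write $z_{ij},Z_{ij}$ for their values at $X_{ij}$. The normal score $z_j$ is a Lipschitz function of $T_j$. The copula density satisfies

$$\log c_\theta=-\tfrac12\log(1-\theta^2)+\frac{z_2^2}2-\frac{(z_2-\theta z_1)^2}{2(1-\theta^2)},\tag{4.11}$$

and the same formula holds with the coordinates exchanged.

*(i) The non-extreme observations.* Let $g=(z_1z_2-Z_1Z_2)\mathbb 1_{\mathcal R}$. Then $\|g\|\lesssim n^{-2/5}$, so Lemma A.1(ii) gives $|(\mathbb P_n-P_0)g|\lesssim n^{-2/3}$. By independence and the symmetry of $Z_j$,

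$$|P_0g|=\prod_j\big|P_0[(z_j-Z_j)\mathbb 1_{I_j}]\big|\lesssim n^{-4/5}.$$

Put $\zeta_{n0}=n^{-1/2}\sum_iZ_{i1}Z_{i2}$. With Lemma 4.4 we obtain

$$\sum_{i\notin\mathcal E}z_{i1}z_{i2}=\sqrt n\,\{\zeta_{n0}+o_p(1)\},\qquad\sum_{i\notin\mathcal E}z_{ij}^2=n\{1+o_p(1)\}.$$

Since $|\theta|\lesssim n^{-2/5}$, formula (4.11) gives, with $t=\sqrt n\,\theta$,

$$\sum_{i\notin\mathcal E}\log c_\theta=t\zeta_{n0}-t^2/2+o_p(1+t^2).\tag{4.12}$$

*(ii) The extreme observations.* With probability tending to one there are four of them, and the non-extreme coordinate of each lies in the corresponding interval $I_j$. Number them $k=1,\dots,4$. Put $\sigma_k=1$ for a maximum and $\sigma_k=-1$ for a minimum. Define:

- $\zeta_{nk}$, equal to $\sigma_k$ times the true normal score $Z$ of the non-extreme coordinate;
- $v_k$, equal to $\sigma_k$ times the fitted score $z$ of the extreme coordinate.

Lemma 4.4 shows that $v_k\in(0,\infty]$, and that the fitted score of the non-extreme coordinate is $\sigma_k\zeta_{nk}+o_p(1)$. By (4.11), the copula term of this observation is

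$$\frac{\zeta_{nk}^2}2-\frac{\{\zeta_{nk}+o_p(1)-\theta v_k\}^2}{2(1-\theta^2)}+o_p(1)\le\frac12\big\{(\operatorname{sgn}(t)\zeta_{nk})^+\big\}^2+o_p(1).\tag{4.13}$$

When $\theta=0$, the copula term is zero.

The vector $(\zeta_{n0},\dots,\zeta_{n4})$ converges in law to $(\zeta_0,\dots,\zeta_4)$. To see this, condition on which entries $X_{ij}$ lie outside $I_j$, and on their values. This identifies the four extremes. The remaining entries have independent truncated normal scores. These determine $\zeta_{n1},\dots,\zeta_{n4}$ and, through the different observations lying in $\mathcal R$, determine $\zeta_{n0}$ up to $o_p(1)$.

The marginal part of $\ell_n$ is at most $\ell^0$. Therefore

$$\ell_n-\ell^0\le Q_n(t)+o_p(1+t^2),\qquad Q_n(t)=t\zeta_{n0}-\frac{t^2}2+\frac12\sum_{k=1}^4\big\{(\operatorname{sgn}(t)\zeta_{nk})^+\big\}^2.\tag{4.14}$$

*(iii) The bound is attained.* Let $t$ range over a compact set not containing zero. Put $\theta=t/\sqrt n$ and

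$$v_k=\max(\zeta_{nk}/\theta,\ n^{1/4}).$$

These values give equality in (4.13) up to $o_p(1)$. They require tail masses $1-\Phi(v_k)\le e^{-\sqrt n/2}$ beyond the four extremes.

By (4.5), $\hat f$ has $\Delta\lesssim n^{1/5}$. The outer slopes of $\log\hat f_j$ are at most $\Delta/\gamma$ in absolute value, and the end values of $\hat f_j$ are at least $e^{-\Delta}/(K\log n)$. Extending $\log\hat f_j$ linearly over a length $\gamma/(1+\Delta)$ thus adds a mass of at least $\exp(-n^{1/5+o(1)})$.

Shorter extensions, followed by normalization, produce exactly the required tail masses. The resulting $f$ is log-concave and has $\ell_n(0,f)=\ell^0-o(1)$. Hence the estimates in (i) and (ii) apply to $f$, and $\ell_n(\theta,f)-\ell^0=Q_n(t)+o_p(1)$.

*(iv) Conclusion.* By (4.14), approximate maximizers have $t=O_p(1)$, and $\sup\ell_n-\ell^0=\sup Q_n+o_p(1)$. The suprema of $2Q_n$ over $t>0$ and $t<0$ are $\sum_{k=0}^4(\zeta_{nk}^+)^2$ and $\sum_{k=0}^4(\zeta_{nk}^-)^2$. They are approached only as $t\to\zeta_{n0}^+$ and $t\to-\zeta_{n0}^-$, respectively. In the limit, the two suprema are almost surely different and the larger exceeds $Q_n(0)=0$. This proves (4.9) and (4.10).

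For $\ell_n^\circ$ the terms (4.13) are absent. Then (4.12), with $f=\hat f$ for the lower bound, gives the limit $\zeta_0^2$. □

#### 4.2.4 Efficiency

Let $\lambda$ be the standard logistic law, and let $H$ be the Sobolev space of functions $\xi$ with $\xi,\xi'\in L^2(\lambda)$. Moving $T_{0j}$ to $T_{0j}+t\xi_j(T_{0j})$ has score

$$\mathcal A(\xi_1,\xi_2)=\sum_{j=1}^2\big\{\xi_j'(y_j)+(1-2u_j+L_j)\,\xi_j(y_j)\big\}.$$

The efficient information for $\theta$ with unknown marginals is

$$I_*=\inf_{\xi_1,\xi_2\in H}E\{L_\theta+\mathcal A(\xi_1,\xi_2)\}^2;$$

see Bickel et al. [1993] and Chen et al. [2006].

We use the curvature condition (M) of Section 4.2.6. It holds for normal marginals, gamma marginals with shape above one, and beta marginals with both parameters above one. Under (M), the paths above remain log-concave for small $|t|$ when the $\xi_j$ are smooth with compact support. These functions are dense in $H$, so $I_*$ is also the information in the log-concave model.

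**Theorem 4.6.** *Take the Gaussian, Clayton, Gumbel, Frank or Joe family. Let $\theta_0$ be interior to $\Theta$, and assume (M). Then $I_*>0$. For any maximizer $(\hat\theta,\hat f)$ of $\ell_n^\circ$ and every $\varepsilon>0$,*

$$\hat\theta-\theta_0=\frac1{nI_*}\sum_{i=1}^n\psi\big(\theta_0,T_0(X_i)\big)+O_p(n^{-3/5+\varepsilon}),$$

*where $\psi$ is the efficient score. In particular, $\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}N(0,1/I_*)$.*

Reflecting one coordinate changes the sign of the Gaussian or Frank parameter, so we may assume $\theta_0\ge0$. We need a growth bound on the least favourable direction. It is proved by testing its equation against powers of the solution, as in Moser's method for elliptic equations.

**Lemma 4.7.** *The infimum defining $I_*$ is positive and is attained at a pair $(\xi,\xi)$. The function $\xi$ is $C^3$, and it and its first three derivatives are $O(e^{\varepsilon|y|})$ for every $\varepsilon>0$. Put $\eta=\xi'+(1-2u)\xi$ and*

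$$\psi(\theta,y)=L_\theta(\theta,y)+\sum_j\{\eta(y_j)+L_j(\theta,y)\xi(y_j)\}.$$

*Then, at $\theta_0$,*

$$E[\partial_{y_j}\psi\mid Y_j]=0,\qquad E\,\partial_\theta\psi=-I_*.\tag{4.15}$$

*Proof of Lemma 4.7.* By (3.1) and (C6), $\mathcal A$ is bounded on $H^2$. Integration by parts gives $E[\mathcal A(\xi_1,\xi_2)\mid Y_j]=\xi_j'+(1-2u_j)\xi_j$. The second moment of this function is $\int(\xi_j'^2+2w\xi_j^2)\,d\lambda$. The logistic law satisfies the Poincaré inequality

$$\int\omega^2d\lambda\le K\int\omega'^2d\lambda+K\int_{-1}^1\omega^2d\lambda.\tag{4.16}$$

Hence $\mathcal A$ is bounded below, and there is a unique minimizer. All five copulas are exchangeable, so it has the form $(\xi,\xi)$.

Since $E[L_\theta\mid Y_j]=0$, we have $E[\psi\mid Y_j]=\eta$. Thus $I_*=0$ would imply $\xi=0$ and then $L_\theta=0$, contradicting (C3).

For smooth compactly supported $\chi$, integration by parts gives

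$$E[g\,\mathcal A(\chi,0)]=-E[\chi(Y_1)\,\partial_{y_1}g].\tag{4.17}$$

Put $W=2w-E[L_{11}+L_{12}\mid Y_1]$ and $\beta=E[L_{\theta1}\mid Y_1]$. Using (4.17) and density, the orthogonality $E[\psi\,\mathcal A(\chi,0)]=0$ becomes

$$\int(\xi'\chi'+W\xi\chi)\,d\lambda+E\big[L_{12}\{\xi(Y_1)-\xi(Y_2)\}\chi(Y_1)\big]=\int\beta\chi\,d\lambda\qquad(\chi\in H).\tag{4.18}$$

By (C5), $\beta\in L^k(\lambda)$ for every $k$. By (C6), $W$ is bounded and $\liminf_{|y|\to\infty}W\ge0$.

Fix $k\ge2$, and let $\xi_M$ be $\xi$ clipped to $[-M,M]$. Take

$$\chi=\xi|\xi_M|^{k-2},\qquad\omega=\xi|\xi_M|^{k/2-1}.$$

By exchangeability, the expectation in (4.18) equals

$$\tfrac12E\big[L_{12}\{\xi(Y_1)-\xi(Y_2)\}\{\chi(Y_1)-\chi(Y_2)\}\big].$$

This is nonnegative, because $L_{12}\ge0$ and $\chi$ is an increasing function of $\xi$. Also $\xi\chi=\omega^2$, $\xi'\chi'\ge4\omega'^2/k^2$ and $|\chi|\le|\omega|^{2-2/k}$. Hölder's inequality now gives

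$$\frac4{k^2}\int\omega'^2d\lambda+\int W\omega^2d\lambda\le\|\beta\|_{L^k(\lambda)}\Big(\int\omega^2d\lambda\Big)^{1-1/k}.$$

The negative part of $W$ is arbitrarily small outside a compact interval, and on that interval the continuous function $\xi$ is bounded. By (4.16), $\int\omega^2d\lambda$ is bounded uniformly in $M$. Hence $\xi\in L^k(\lambda)$ for every $k$.

Equation (4.18) says that $(w\xi')'=wG$, where

$$G=W\xi-\beta+E\big[L_{12}\{\xi(Y_1)-\xi(Y_2)\}\mid Y_1\big]$$

belongs to every $L^k(\lambda)$. Integrating from the nearer end of the line and applying Hölder's inequality gives $|\xi'|\le K_kw^{-1/k}$. This proves the growth bound for $\xi$ and $\xi'$.

By (C1), the conditional density of $Y_2$ given $Y_1$ is at most $K\min\{1,w(u_2)/w(u_1)\}$. Its logarithmic derivative in $y_1$ is $L_1$. With (C5), it follows that $G$ is $C^1$ and that $G$ and $G'$ satisfy the growth bound. The equation $\xi''=(2u-1)\xi'+G$ gives the bound for $\xi''$ and $\xi'''$.

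The first identity in (4.15) is (4.17) with $g=\psi$. For the second, differentiate $E_\theta\psi(\theta,Y)=0$ to obtain $E\,\partial_\theta\psi=-E[\psi L_\theta]=-E\psi^2$. □

*Proof of Theorem 4.6.* We drop the hats. In steps (i)–(v), fix a coordinate $j$ and omit it from $f,F,T,\varphi,I$. Write $P$ for the fitted joint law. Theorem 4.3 and Lemma 4.4 apply.

*(i) Comparison on $I$.* By Lemma 2.1(3), $T'$ changes by a bounded factor on any interval over which $T$ changes by a bounded amount, and the same holds for $T_0$. Take an interval starting in $I$ over which $T_0$ increases by one. By (4.7), $T$ increases over it by $1+o(1)$. Hence $T'/T_0'$ and $f/f_0$ are bounded above and below by constants on $I$.

Define two directions on $I$ by

$$g_0=\varphi_0-\varphi,\qquad g_1=\eta\circ T.$$

Extend each linearly beyond $I$, using its one-sided derivatives from within $I$. Both satisfy $|g|\lesssim1$ and $|g'|\lesssim T'$ on $I$.

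Let $a$ be the left endpoint of $I$. Concavity of $\log F$ gives $T'(a)(a-x)\le2\log\{F(a)/F(x)\}$ for $x<a$. The same holds for $F_0$, and in the right tail. Therefore

$$|g|\lesssim1+\min(|T|,|T_0|)\ \text{ everywhere},\qquad\int_{I^c}|g|f\lesssim\delta.\tag{4.19}$$

*(ii) The derivative of the likelihood.* Put $\bar g=\int gf$. Along the path $f_t\propto fe^{tg}$, the derivative of $T(x)$ at $t=0$ is

$$\xi_g(x)=\frac1{w(F(x))}\int_{-\infty}^x(g-\bar g)f.$$

By (4.19), $|\xi_g|\lesssim1+|T|$. Put $s_g=g-\bar g+L_j\xi_g$, with $L_j$ evaluated at the fitted values. The derivative of $\ell_n^\circ$ along the path is

$$\dot\ell(g)=\sum_{i=1}^n\{g(X_{ij})-\bar g\}+\sum_{i\notin\mathcal E}L_j(\theta,y_i)\,\xi_g(X_{ij}).$$

By (4.19), (C2) and (4.8),

$$\big|\dot\ell(g)-n\mathbb P_n(s_g\mathbb 1_{\mathcal R})\big|\lesssim n^{2/5}.\tag{4.20}$$

*(iii) The direction $g=g_0$.* Since $f/f_0$ is bounded above and below on $I$, we have $\int_Ig^2f\le Kh(f,f_0)^2$. With (4.19) and the Cauchy–Schwarz inequality, this gives $|\bar g|\lesssim n^{-2/5}$ and, on $I$,

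$$|\xi_g|\lesssim n^{-2/5}w(F)^{-1/2}+\delta/w(F)\lesssim n^{-3/10}w(F)^{-1/2}.$$

Thus $s_g\mathbb 1_{\mathcal R}$ has $L^2$ norm $\lesssim n^{-3/10}$ under both $P$ and $P_0$.

We have $Ps_g=0$ by (3.1) at the fitted parameter. Also $P(|s_g|\mathbb 1_{\mathcal R^c})\lesssim\delta$, because $P(\mathcal R^c)\le K\delta$ and $s_g$ is bounded by $n^{o(1)}$ times a quadratic in logistic variables. By Cauchy–Schwarz and (4.4),

$$|(P_0-P)(s_g\mathbb 1_{\mathcal R})|\lesssim n^{-2/5}n^{-3/10}.$$

Since $\xi_g'=T'\{g-\bar g-(1-2F)\xi_g\}$, the functions $g$, $\xi_g$ and $T$ have total variation $\lesssim1$ on $I$. Lemma A.1(ii) gives $|(\mathbb P_n-P_0)(s_g\mathbb 1_{\mathcal R})|\lesssim n^{-13/20}$. With (4.20), we conclude that $|\dot\ell(g_0)|\lesssim n^{2/5}$.

*(iv) Admissible directions.* By Lemmas 2.1 and 4.7 and condition (M), almost everywhere on $I$,

$$|g_1''|\lesssim T'^2\lesssim T_0'^2\lesssim-\varphi_0''.$$

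So $\varphi_0\pm\rho g_1$ is concave on $I$ for some $\rho=n^{-o(1)}$. For $0\le t\le1$, the function $\varphi+t(g_0\pm\rho g_1)$ is then concave on the whole line. Indeed, on $I$ it is a convex combination of concave functions, outside $I$ it differs from $\varphi$ by linear functions, and the extensions add no kink.

Maximality gives $\dot\ell(g_0)\pm\rho\,\dot\ell(g_1)\le0$. By (iii), $|\dot\ell(g_1)|\lesssim n^{2/5}$.

*(v) The direction $g=g_1$.* We have $w\xi=\int_{-\infty}^y\eta\,d\lambda$ and $\int\eta\,d\lambda=0$. By (4.19) and Lemma 4.7, $|\bar g|\lesssim\delta$, and $|\xi_g-\xi\circ T|\lesssim\delta/w(F_0)$ on $I$. Markov's inequality gives $\mathbb P_n\{\mathbb 1_I/w(F_0)\}\lesssim1$. Hence (4.20) and (iv) imply

$$\Big|\sum_{X_i\in\mathcal R}\{\eta(y_{ij})+L_j(\theta,y_i)\xi(y_{ij})\}\Big|\lesssim n^{2/5}.$$

*(vi) The efficient score equation.* Now $T$ again denotes the pair $(T_1,T_2)$. With probability tending to one, $\theta$ is interior to $\Theta$, so $\sum_{i\notin\mathcal E}L_\theta(\theta,y_i)=0$. Add the last display for $j=1,2$, and use (C2) and (4.8). This gives

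$$\big|\mathbb P_n\{\psi(\theta,T)\mathbb 1_{\mathcal R}\}\big|\lesssim n^{-3/5}.\tag{4.21}$$

Let $g=\{\psi(\theta,T)-\psi(\theta_0,T_0)\}\mathbb 1_{\mathcal R}$. Then $\|g\|\lesssim n^{-2/5}$, and Lemma A.1(ii) gives $|(\mathbb P_n-P_0)g|\lesssim n^{-2/3}$.

Expand $P_0g$ to first order in $(\theta,T)$. The remainder is $\lesssim n^{-4/5}$ by (4.4) and (4.8). By (4.15), the term linear in $T_j-T_{0j}$ would vanish if $\mathbb 1_{\mathcal R}$ were replaced by $\mathbb 1_{I_j}$. By Cauchy–Schwarz, this replacement costs $\lesssim n^{-2/5}\delta^{1/2}$. Thus

$$|P_0g+I_*(\theta-\theta_0)|\lesssim n^{-7/10}.$$

Finally, $\mathbb P_n\{|\psi(\theta_0,T_0)|\mathbb 1_{\mathcal R^c}\}\lesssim\delta$. Inserting these bounds in (4.21) proves the expansion. The central limit theorem gives the normal limit. □

#### 4.2.5 Support for the proofs

*Proof of Lemma 3.1.* Write $(u,v)$ for $(u_1,u_2)$. All six densities are symmetric in $u$ and $v$. In each case, (C4) is read from the formula for the density.

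*Gaussian.* Use (4.11). The map $y\mapsto z=\Phi^{-1}(u)$ satisfies $z^2\le K(1+|y|)$ and $0<z'\le K/(1+|z|)$, and its higher derivatives grow at most polynomially. This gives (C2) and (C5). The product $c\,w(v)$ is a conditional normal density times $z'(y_2)$, which gives (C1). Finally,

$$L_1=\frac{\theta(z_2-\theta z_1)z'(y_1)}{1-\theta^2},\qquad L_{12}=\frac{\theta z'(y_1)z'(y_2)}{1-\theta^2},$$

and (C6) follows from (3.1).

*t.* Let $x_1,x_2$ be the $t_\nu$ quantiles of $u,v$. Then $dx_j/dy_j\le K(1+|x_j|)$, and $c$ is comparable to

$$(1+|x_1|)^{\nu+1}(1+|x_2|)^{\nu+1}(1+|x_1|+|x_2|)^{-\nu-2}.$$

Since $w(v)\le K(1+|x_2|)^{-\nu}$, (C1) holds. We have $|\partial_{x_j}\log c|\le K/(1+|x_j|)$ and $|L_\theta|\le K$, which gives (C2).

*Frank.* The density is smooth and positive on $\Theta\times[0,1]^2$, with $c_0=1$. Every derivative of $L$ involving $y_1$ is $O(w(u))$.

*Clayton and Joe.* Put $D=u^\theta+v^\theta-u^\theta v^\theta$, and let $\bar D$ be the same expression in $\bar u=1-u$ and $\bar v=1-v$. The two densities are

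$$(1+\theta)(uv)^\theta D^{-2-1/\theta},\qquad(\bar u\bar v)^{\theta-1}\bar D^{1/\theta-2}(\theta-1+\bar D).$$

Each of the three terms of $D$ is at most $D$ in absolute value. This gives (C1). It also shows that the $y$-derivatives of $\log D$ are bounded, while each $\theta$-derivative costs a factor $1+|y|$. Hence (C2) and (C5) hold. Direct calculation gives

$$\partial_{y_1}(\partial_{y_1}+\partial_{y_2})\log D=O(w(u))+\theta^2\bar u\,\frac{u^\theta v^\theta}{D^2}\big\{\bar u(1-v^\theta)-\bar v\big\}.$$

The fraction is at most $\min(u/v,v/u)^\theta$, and the last factor is $O(u+v+v^\theta)$. So the expression tends to zero uniformly in $v$ as $u\to0$ or $u\to1$. The same holds for $\bar D$. The corresponding derivatives of the remaining terms of $L$ are $O(w(u))$.

*Gumbel.* Put $s=-\log u$, $t=-\log v$ and $A=(s^\theta+t^\theta)^{1/\theta}$. Then

$$c=e^{s+t-A}(st/A^2)^{\theta-1}\{1+(\theta-1)/A\}.$$

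Since $s,t\le A$ and $1-v\le t$, we have $c\,w(v)\le\theta$.

The functions $\sigma=\log s$ and $\tau=\log t$ have bounded derivatives of all orders in $y$. So does $\log A$ as a function of $(\sigma,\tau)$. Moreover $A\le K(1+|y|)$, and $\partial_\theta\log A$, $\partial_sA$ and $\partial_tA$ are bounded. This gives (C2) and (C5).

From $|\partial_s^2A|\le K/s$ and $|\partial_s\partial_tA|\le K/A$, the derivatives $\partial_{y_1}^2A$ and $\partial_{y_1}\partial_{y_2}A$ are bounded and tend to zero uniformly as $|y_1|\to\infty$. The same holds for $s''$ and $\sigma''$.

The remaining part of $L$ is $\Gamma(\log A)$, where $\Gamma(x)=(1-2\theta)x+\log(e^x+\theta-1)$. With $\pi=(s/A)^\theta$,

$$\partial_{y_1}(\partial_{y_1}+\partial_{y_2})\Gamma=\Gamma'\{\pi\sigma''+\theta\pi(1-\pi)\sigma'(\sigma'-\tau')\}+\Gamma''\pi\sigma'\{\pi\sigma'+(1-\pi)\tau'\}.$$

As $s\to\infty$, we have $\sigma'\to0$. As $s\to0$, either $t\ge\sqrt s$ and $\pi\to0$, or $t<\sqrt s$ and both $\sigma'-\tau'$ and $\Gamma''$ tend to zero. So this expression also tends to zero uniformly.

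*The sign in (C6).* For positive parameters, each of the four Archimedean densities has the form $\Psi''(\phi(u)+\phi(v))\phi'(u)\phi'(v)$, where $\Psi=\phi^{-1}$ is a Laplace transform [Joe, 2014]. Thus $\Psi''$ is log-convex, and $L_{12}\ge0$. With the bounds above, this completes (C6).

*Condition (C3).* For the Gaussian and t families, $C_\theta(\frac12,\frac12)=\frac14+\arcsin(\theta)/(2\pi)$. For the Gumbel family it is $2^{-2^{1/\theta}}$. For the Clayton, Joe and Frank families it is, respectively,

$$\exp\Big\{-\frac{\log(2^{\theta+1}-1)}\theta\Big\},\qquad1-\frac12\exp\Big\{\frac{\log(2-2^{-\theta})}\theta\Big\},\qquad\frac1\theta\log\frac{1+e^{\theta/2}}2.$$

Each logarithm vanishes at $\theta=0$. The first two have negative second derivative and the third has positive second derivative. This gives (C3). □

#### 4.2.6 Regularity condition

The following condition is used only in Theorem 4.6.

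**(M)** For $j=1,2$, $\varphi_{0j}$ is twice continuously differentiable in the interior of its support, and for some constants $\kappa>0$ and $\alpha\ge0$,

$$-\varphi_{0j}''\ge\kappa\,(T_{0j}')^2\,(1+|T_{0j}|)^{-\alpha}.$$

For the normal, gamma and beta densities named in Section 4.2.4, the ratio $-\varphi''/T'^2$ is continuous and positive. It has a positive limit at each finite endpoint. It is of order $|T|^{-1}$ in a normal tail and $|T|^{-2}$ in a gamma tail. So (M) holds for all the log-concave marginals in the simulations of Boonpatcharanon [2019, Chapter 4].

## 5 Further research

All results here are bivariate. In higher dimensions, an exact existence criterion must also account for the faces of the cube. We have not removed the logarithmic factor in (4.4), and we make no claim about uniqueness or computation of the maximizers.

Efficiency is proved only for the trimmed estimator and under (M). The t copula is excluded because its $L_{12}$ changes sign, so the proof of Lemma 4.7 does not apply.

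## A Appendix

**Lemma A.1.** *Let $\log n\le K_n\le n$, and fix a rectangle with sides at most $K_n$. Consider functions*

$$g(x)=\Psi_n(x,\vartheta,\phi_1,\dots,\phi_k)$$

*that vanish off the rectangle and are bounded by $K_n$. Here $k$ is fixed, $\vartheta$ ranges over a cube of fixed dimension and side at most $K_n$, and each $\phi_l$ is a function of one coordinate of $x$, bounded by $K_n$. The map $\Psi_n$ is fixed and $K_n$-Lipschitz in the arguments other than $x$. Suppose that one of the following holds.*

(i) *Each $\phi_l$ is the maximum of a concave function and a fixed constant. In this case put $s=\frac12$.*

(ii) *Each $\phi_l$ has total variation at most $K_n$. In this case put $s=1$.*

*Then there is a constant $a$ such that, with probability tending to one, all these functions satisfy*

$$|(\mathbb P_n-P_0)g|\le K_n^a\big(n^{-1/2}\|g\|^{1-s/2}+n^{-2/(2+s)}\big).$$

*Proof.* Concave functions bounded by $M$ on an interval of length $l$ have bracketing entropy at most $K(M\sqrt l/\varepsilon)^{1/2}$ in $L^2(dx)$ [Doss and Wellner, 2016, Proposition 4.1]. In case (i), $\phi_l$ is concave on one interval and constant elsewhere. Round the endpoints of that interval inward to a grid of mesh $\varepsilon^2/K_n^2$, and use the bracket $[-K_n,K_n]$ on the two remaining cells. The marginal densities of $P_0$ are bounded, so the resulting entropy bound transfers to $L^2(P_0)$.

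In case (ii), write $\phi_l$ as a difference of monotone functions. Monotone functions bounded by $M$ have bracketing entropy at most $KM/\varepsilon$ in $L^2$ of any probability measure [van der Vaart and Wellner, 1996, Theorem 2.7.5].

In both cases, the Lipschitz property shows that the class of functions $g$ has bracketing entropy at most $K_n^{a'}\varepsilon^{-s}$ for $0<\varepsilon\le2K_n$, for some constant $a'$.

Let $J(\rho)=\int_0^\rho\{1+\log N_{[\,]}(\varepsilon)\}^{1/2}d\varepsilon$. Lemma 3.4.2 of van der Vaart and Wellner [1996] gives

$$E\sup_{\|g\|<\rho}\sqrt n\,|(\mathbb P_n-P_0)g|\le KJ(\rho)\Big\{1+\frac{K_nJ(\rho)}{\rho^2\sqrt n}\Big\}.$$

For $n^{-1/(2+s)}\le\rho\le2K_n$, the right side is at most a power of $K_n$ times $\rho^{1-s/2}$. Apply Markov's inequality, with an extra factor $\log^2n$, at each of the $O(\log n)$ values $\rho=2^in^{-1/(2+s)}$ in this range. A union bound completes the proof. □
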